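# THE $L_\infty$ EXACT PENALTY METHOD WITH INFINITELY MANY GLOBAL MAXIMIZERS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Price and Coope proved global convergence of a sequential quadratic programming method for semi-infinite programmes which linearizes the constraint only at local maximizers. They assumed that the global maximizers are finite in number. It is shown that two changes remove this assumption for every $C^1$ problem. The Armijo search is replaced by a two-sided (Goldstein) search with a summable tolerance, and the constraint is multiplied by a positive weight, which may be almost any member of an explicit finite dimensional family. With exact maximization, uniformly positive definite and bounded Hessian estimates, and eventually constant penalty parameters, every cluster point is then a critical point of the weighted penalty function. Neither change suffices alone. The main step shows that, under the two-sided search, the quadratic programme need follow only one of the constraints active in the limit. The same argument shows, without weights, that a symmetric matrix inequality may be treated by linearizing each eigenvalue separately, whatever the multiplicities.

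## 1 Introduction.

Reduction methods for Semi-Infinite Programming (SIP) replace the constraint, at each iterate, by its linearizations at local maximizers. The convergence proofs in [5,16] use an implicit function theorem. Price and Coope [15] showed that, with an $L_\infty$ penalty function, it is enough for the global maximizers to be finite in number, provided each is followed by the subproblems at nearby iterates. This still excludes familiar problems. For example, a matrix inequality has a sphere of global maximizers wherever its largest eigenvalue is multiple.

The known ways of avoiding such an assumption enlarge the subproblem. They use all nearly active constraints or increasingly fine grids [14], or retain constraints found at other points [4,9,13]. For matrix inequalities they use semidefinite subproblems [6], or off-diagonal terms and an estimate of the multiplicity [12]. Separate linearization of eigenvalues is used in [10], for non-symmetric matrices, but with stored gradients and without a convergence analysis.

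The question considered here is how many of the global maximizers a method really has to follow. The answer depends on the line search. If Goldstein's condition [8] against short steps is imposed, one is enough, and at a feasible cluster point none is needed (theorem 5.2). The subproblems may then remain poor approximations to the penalty function, even to first order. At a double eigenvalue, for instance, the active gradients typically generate an elliptical disc, of which the subproblem sees only a diameter. Convergence holds because each short step moves the iterate away from the constraint which is being followed.

Under the conditions listed in the abstract, all cluster points are shown to be critical in three settings where the global maximizers may form a continuum (theorem 5.3). These are any $C^1$ problem after a generic rescaling of its constraint, any analytic constraint on an interval when one fixed point is added to the local maximizers, and any $C^1$ symmetric matrix inequality linearized along an eigenbasis. Goldstein's condition by itself is known not to prevent convergence to non-critical points of a maximum function [1]. Appendix A shows that neither it nor the rescaling can be omitted from the general result.

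The problem is

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g(x,t)\le 0\quad\forall t\in T, \tag{1}$$

where $T\subset\mathbb R^p$ is compact and non-empty, $f$ is $C^1$, and $g$ and $\nabla_xg$ are continuous on $\mathbb R^n\times T$. The set of global maximizers of $g(x,\cdot)$ is denoted by $\Gamma(x)$. Maximizations over $T$ are taken to be exact.

## 2 The penalty function problem.

The penalty function is that of [15]:

$$\phi(x)=f(x)+P(\theta(x)),\qquad \theta(x)=\max_{t\in T}[g(x,t)]_+,\qquad P(\theta)=\mu\theta+\tfrac12\nu\theta^2,$$

with $\mu>0$ and $\nu\ge0$. The function $\theta$ is locally Lipschitz. By Danskin's theorem [7], its derivative in the direction $u$ is the largest of the numbers $u^T\nabla_xg(x,t)$ with $g(x,t)=\theta(x)$, the number zero being included when $\theta(x)=0$.

**Definition 2.1** A point is *critical* if all directional derivatives of $\phi$ there are non-negative. A feasible point $x$ is *stationary* if

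$$\nabla f(x)+\sum_i\lambda_i\nabla_xg(x,\tau_i)=0$$

for finitely many $\lambda_i\ge0$ and $\tau_i\in T$ with $g(x,\tau_i)=0$. A point $x$, feasible or not, is *regular* if

$$\exists u\in\mathbb R^n:\quad g(x,t)+u^T\nabla_xg(x,t)<0\quad\forall t\in T. \tag{2}$$

Every feasible critical point is stationary. Indeed, by Danskin's formula and the separation theorem, $-\nabla f/\mu$ then lies in the convex hull of zero and the active gradients.

Multiplying $g$ by a positive continuous function of $t$ leaves the feasible, stationary and regular points unchanged. The weights used here are

$$w_c(t)=\exp\big(q_1(t_1)+\dots+q_p(t_p)\big),$$

where each $q_j$ is a polynomial of degree at most $n+1$, and $c\in\mathbb R^{p(n+2)}$ lists the coefficients. The next result is a version of a known principle, that one generic perturbation bounds the number of optimizers throughout a finite dimensional family; see Bernard and Contreras [3], and [2]. A direct proof is included.

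**Proposition 2.2** *For Lebesgue almost every $c$, the function $w_c(\cdot)g(x,\cdot)$ has at most $(n+1)^p$ global maximizers at every infeasible $x$.*

**Proof.** Suppose there are more at some infeasible $x$. Then some coordinate $t_j$ takes distinct values at $n+2$ maximizers $\tau_0,\dots,\tau_{n+1}$, and $g(x,\tau_i)>0$ for each $i$. Approximate the Lagrange polynomials for these values by polynomials $L_1,\dots,L_{n+1}$ of degree at most $n+1$ with rational coefficients. If the approximation is close enough, there are closed balls $X\ni x$ and $B_i\ni\tau_i$, with rational centres and radii, such that

$$g>0\ \text{ on }X\times(B_i\cap T),\qquad |L_l(t_j)-\delta_{il}|\le\frac1{4(n+1)}\quad\forall t\in B_i. \tag{3}$$

Define

$$V_i(x,c)=\max_{t\in B_i\cap T}\log\big(w_c(t)g(x,t)\big),\qquad F=(V_i-V_0)_{i=1}^{n+1}.$$

Then $c$ lies in the closed set $E=\{c:F(x,c)=0\text{ for some }x\in X\}$. Only countably many sets $E$ arise, so it suffices to show that each is null.

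Fix any $c$. For $z\in\mathbb R^{n+1}$, let $c+Lz$ be the coefficient vector obtained by adding $\sum z_lL_l$ to $q_j$. With $z_0=z'_0=0$, (3) gives

$$|V_i(x,c+Lz)-V_i(x,c+Lz')-(z_i-z'_i)|\le\tfrac14\|z-z'\|_\infty,$$

and therefore

$$\|F(x,c+Lz)-F(x,c+Lz')\|_\infty\ge\tfrac12\|z-z'\|_\infty .$$

Also $F$ is Lipschitz in $x\in X$, with a constant $C$ independent of its second argument. Hence $F(x,c+Lz)=F(x',c+Lz')=0$ implies $\|z-z'\|_\infty\le2C\|x-x'\|$. Thus $\{z:c+Lz\in E\}$ is a Lipschitz image of a subset of $\mathbb R^n$, and is null in $\mathbb R^{n+1}$. Integrate the indicator of $c+Lz\in E$ over all $c$, and over $z\in[0,1]^{n+1}$. By Fubini's theorem and translation invariance, $E$ is null. □

No weight changes the active set at a feasible point. Rescaling therefore cannot, in general, restore the finiteness assumption of [15].

## 3 Floors for the $L_\infty$QP.

Let $\{x_k\}$ be a sequence in $\mathbb R^n$. Let each *base set* $A_k$ be a finite subset of $T$ containing at least one point of $\Gamma(x_k)$, and let the symmetric matrices $H_k$ satisfy

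$$\gamma_1\|s\|^2\le s^TH_ks\le\gamma_2\|s\|^2\qquad\forall s,\ \forall k, \tag{4}$$

where $\gamma_1>0$. Define

$$\ell_k(t;s)=g(x_k,t)+s^T\nabla_xg(x_k,t),\qquad \vartheta_k(s)=\max_{t\in A_k}[\ell_k(t;s)]_+,$$

$$\psi_k(s)=f(x_k)+s^T\nabla f(x_k)+\tfrac12s^TH_ks+P(\vartheta_k(s)).$$

The $L_\infty$ Quadratic Programme ($L_\infty$QP) is to minimize the strictly convex function $\psi_k$. Its solution is $s_k$. As $\psi_k(0)=\phi(x_k)$, the predicted decrease is

$$\Delta_k=\phi(x_k)-\psi_k(s_k)\ge0,$$

and this vanishes only if $s_k=0$. In this section $\mu$ and $\nu$ are fixed.

**Proposition 3.1** *The vectors $s_k$ are bounded along any bounded subsequence of $\{x_k\}$. If $x_k\to x^*$ and $\Delta_k\to0$ along a subsequence, then $x^*$ is critical.*

**Proof.** From $\psi_k(s_k)\le\psi_k(0)$,

$$\tfrac12\gamma_1\|s_k\|^2\le\|\nabla f(x_k)\|\,\|s_k\|+P(\theta(x_k)),$$

which gives the first statement. For a unit vector $u$, uniform continuity of the gradients gives $\vartheta_k(\sigma u)\le\theta(x_k+\sigma u)+o(\sigma)$, and so

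$$\phi(x_k)-\Delta_k\le\psi_k(\sigma u)\le\phi(x_k+\sigma u)+o(\sigma)\qquad(\sigma\to0^+),$$

uniformly along the subsequence. Let $k\to\infty$, divide by $\sigma$, and let $\sigma\to0^+$. □

The usual convergence proof also needs the reverse estimate, $\phi(x_k+s)\le\psi_k(s)+o(\|s\|)$, to hold in the limit. This may fail when $\Gamma(x^*)$ is infinite. It is replaced by the following requirement.

**Definition 3.2** A *floor* at $x^*$ is a function $m(x)=\min_{z\in Z}b(x,z)$ on a neighbourhood of $x^*$, where $Z$ is a compact metric space, $b$ and $\nabla_xb$ are continuous, and

$$m\le\theta,\qquad m(x^*)=\theta(x^*).$$

A *slope* of $m$ at $x$ is a vector $\nabla_xb(x,z)$, where $z$ attains the minimum.

A cluster point $x^*$ of $\{x_k\}$ is *anchored* if it has a floor with the following property. Along every subsequence with $x_k\to x^*$ there are slopes $v_k$ at $x_k$, and numbers $\delta_k\to0$, such that for large $k$

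$$\vartheta_k(s)\ge m(x_k)+s^Tv_k-\delta_k(1+\|s\|)\qquad\forall s. \tag{5}$$

For any slope $v=\nabla_xb(x,z)$, the inequality $m(x+h)\le b(x+h,z)$ gives

$$m(x+h)\le m(x)+h^Tv+o(\|h\|), \tag{6}$$

uniformly for $x$ near $x^*$. The slopes are bounded there.

**Proposition 3.3** *A cluster point $x^*$ is anchored in each of the following cases.*

1. *$x^*$ is feasible.*
2. *There is one point $\tau\in\Gamma(x^*)$ such that $\operatorname{dist}(\tau,A_k)\to0$ along every subsequence with $x_k\to x^*$.*
3. *$T$ is the unit sphere, $g(x,t)=t^TM(x)t$ with $M$ symmetric and $C^1$, and each $A_k$ contains an orthonormal eigenbasis of $M(x_k)$.*
4. *$\Gamma(x^*)$ contains a compact smooth manifold $Z$ without boundary, lying in the interior of $T$. The function $g$ is $C^2$ near $\{x^*\}\times Z$, and $\nabla^2_{tt}g(x^*,z)$ is negative definite on the normal space $N_z$ at each $z\in Z$. Every interior zero of $\nabla_tg(x_k,\cdot)$ near $Z$ is within $r_k$ of $A_k$, where $r_k\to0$.*

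**Proof.** In case 1 take $m\equiv0$. In the other cases it may therefore be assumed that $\theta(x^*)>0$.

In case 2 take $m(x)=g(x,\tau)$. Then (5) follows from the continuity of $g$ and $\nabla_xg$.

In case 3 let $r$ be the multiplicity of the largest eigenvalue of $M(x^*)$. Near $x^*$ the $r$ largest eigenvalues are separated from the rest. Their spectral projector $\Pi(x)$ is a contour integral of the resolvent, and so is $C^1$. Their mean $m=r^{-1}\operatorname{tr}(\Pi M)$ is thus a floor. Differentiating $\Pi^2=\Pi$ shows that $\partial_j\Pi$ has zero diagonal blocks with respect to the range and kernel of $\Pi$, whereas $M$ is block diagonal. Hence $\partial_jm=r^{-1}\operatorname{tr}(\Pi\,\partial_jM)$. If $u_1,\dots,u_r\in A_k$ are the eigenvectors belonging to these eigenvalues, then

$$m(x_k)+s^T\nabla m(x_k)=\frac1r\sum_{i=1}^r\ell_k(u_i;s)\le\vartheta_k(s).$$

In case 4, the implicit function theorem and the compactness of $Z$ give a $C^1$ map $t(x,z)\in z+N_z$, for $x$ near $x^*$ and $z\in Z$, such that

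$$t(x^*,z)=z,\qquad \nabla_tg(x,t(x,z))\perp N_z.$$

The function $b(x,z)=g(x,t(x,z))$ defines a floor. If $z$ minimizes $b(x,\cdot)$, then $\nabla_tg(x,t(x,z))$ is also orthogonal to the range of $D_zt(x,z)$. This range and $N_z$ span $\mathbb R^p$ when $x=x^*$, and hence when $x$ is near $x^*$. Therefore $\nabla_tg(x,t(x,z))=0$, and the corresponding slope is $\nabla_xg(x,t(x,z))$. At $x=x_k$, some member of $A_k$ lies within $r_k$ of $t(x_k,z)$, and (5) follows by uniform continuity. □

## 4 A two-sided algorithm for SIP.

As in [15], the search is along an arc $x_k+\alpha s_k+\alpha^2c_k$. The correction $c_k$ may be any vector with $\|c_k\|\le\|s_k\|$, including zero. Write

$$D_k(\alpha)=\phi(x_k)-\phi(x_k+\alpha s_k+\alpha^2c_k).$$

Fix $0<\rho<\frac12$, and tolerances $\epsilon_k\ge0$ with $\sum\epsilon_k<\infty$. A step length $\alpha\in(0,1]$ is *acceptable* if

$$D_k(\alpha)\ge\rho\alpha\Delta_k-\epsilon_k, \tag{7}$$

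and

$$\alpha=1\quad\text{or}\quad D_k(\alpha)\le(1-\rho)\alpha\Delta_k. \tag{8}$$

With $\epsilon_k=0$, (7) is the test used in [15]. Condition (8) is Goldstein's, and it never rejects a full step. Summable tolerances are a standard device [11]. They are needed here only because $s_k$ may not be a descent direction when $A_k$ omits part of $\Gamma(x_k)$.

**Algorithm Summary:**

1. Choose a finite base set $A_k$ which meets $\Gamma(x_k)$, and a matrix $H_k$.

2. Solve the $L_\infty$QP for $s_k$, and choose $c_k$.

3. Find an acceptable $\alpha_k$, and put $x_{k+1}=x_k+\alpha_ks_k+\alpha_k^2c_k$.

4. Adjust the penalty parameters if required, and return to step 1.

One way of performing step 3 is bisection. If $\alpha=1$ satisfies (7), it is accepted. Otherwise, beginning with $[0,1]$, the midpoint of the current interval is tested. It becomes the right endpoint if it violates (7), becomes the left endpoint if it violates (8), and is accepted otherwise. A rule for step 4 is given at the end of section 5.

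When the base sets are built from local maximizers, the subalgorithm which finds them must not persistently overlook a broad peak. Call $t\in T$ an *$r$-peak* at $x$ if it maximizes $g(x,\cdot)$ over the points of $T$ within distance $r$ of $t$.

**Assumption 4.1** There are positive numbers $r_k\to0$ such that every $r_k$-peak at $x_k$ lies within $r_k$ of $A_k$. □

This places no restriction on $g$. A maximal $r_k$-separated set of $r_k$-peaks containing a global maximizer is finite, consists of local maximizers, and satisfies the assumption. If the local maximizers are finite in number, $A_k$ may simply be the set of all of them.

## 5 Convergence.

It is first checked that step 3 can be completed.

**Proposition 5.1** *The bisection terminates if $\epsilon_k>0$, or if $\Gamma(x_k)\subseteq A_k$.*

**Proof.** Suppose it does not. Then $\Delta_k>0$, since otherwise $s_k=c_k=0$ and $\alpha=1$ is accepted. Every left endpoint, including zero, satisfies $D_k(\alpha)\ge(1-\rho)\alpha\Delta_k$, and every right endpoint violates (7). By continuity their common limit $\bar\alpha$ satisfies

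$$(1-2\rho)\bar\alpha\Delta_k\le-\epsilon_k.$$

Hence $\epsilon_k=0$ and $\bar\alpha=0$, so (7) fails for arbitrarily small $\alpha$. However, if $\Gamma(x_k)\subseteq A_k$, then Danskin's formula and the convexity of $\psi_k$ give

$$D_k(\alpha)=\psi_k(0)-\psi_k(\alpha s_k)+o(\alpha)\ge\alpha\Delta_k+o(\alpha),$$

which is a contradiction. □

**Theorem 5.2** *Given:*

1. *The matrices $H_k$ satisfy (4).*
2. *The parameters $\mu$ and $\nu$ are eventually constant.*
3. *$x^*$ is an anchored cluster point of the iterates.*

*Then $x_k\to x^*$ and $\Delta_k\to0$ along some subsequence. In particular, $x^*$ is a critical point of the final penalty function.*

**Proof.** It is shown that otherwise the iterates converge to $x^*$ by short steps, and that these steps increase the gap between $\theta$ and the floor. The gap is non-negative and vanishes at $x^*$, so this is impossible.

Discard the iterations before $\mu$ and $\nu$ become constant. If no such subsequence exists, there are $R,\eta>0$ and $K$ such that

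$$k\ge K\ \text{ and }\ \|x_k-x^*\|\le R\quad\Longrightarrow\quad\Delta_k\ge\eta. \tag{9}$$

Sum (7) up to the members of a subsequence converging to $x^*$. This shows that $\sum\alpha_k\Delta_k<\infty$. For the indices in (9), proposition 3.1 gives a bound $\|s_k\|\le S$, and so

$$\|x_{k+1}-x_k\|\le2S\alpha_k\le(2S/\eta)\,\alpha_k\Delta_k.$$

Choose $k_0\ge K$ such that both $\|x_{k_0}-x^*\|$ and $(2S/\eta)\sum_{k\ge k_0}\alpha_k\Delta_k$ are less than $R/2$. By induction all later iterates lie within $R$ of $x^*$. Hence $\Delta_k\ge\eta$ for all $k\ge k_0$, the series $\sum\alpha_k$ converges, and the whole sequence converges to $x^*$. In particular $\alpha_k\to0$, so the inequality in (8) holds for all large $k$.

Write $\theta_k=\theta(x_k)$, $\zeta_k=\vartheta_k(s_k)$ and $\pi_k=\mu+\nu\theta_k$. The numbers $\pi_k$ lie in some interval $[\mu,\bar\pi]$. Since $x_{k+1}-x_k=\alpha_ks_k+O(\alpha_k^2)$ and $\theta$ is locally Lipschitz,

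$$\phi(x_{k+1})-\phi(x_k)=\alpha_ks_k^T\nabla f(x_k)+\pi_k(\theta_{k+1}-\theta_k)+o(\alpha_k).$$

By (8) the left hand side is at least $-\alpha_k\Delta_k+\rho\eta\alpha_k$. By (4) and the convexity of $P$,

$$-\Delta_k\ge s_k^T\nabla f(x_k)+\pi_k(\zeta_k-\theta_k).$$

When these relations are combined the terms in $\nabla f$ cancel, leaving

$$\theta_{k+1}\ge(1-\alpha_k)\theta_k+\alpha_k\zeta_k+\frac{\rho\eta}{\bar\pi}\alpha_k+o(\alpha_k). \tag{10}$$

Now let $m$ be the floor at $x^*$. By (6), and by (5) with $s=s_k$,

$$m(x_{k+1})\le m(x_k)+\alpha_ks_k^Tv_k+o(\alpha_k)\le(1-\alpha_k)m(x_k)+\alpha_k\zeta_k+o(\alpha_k). \tag{11}$$

Put $e_k=\theta_k-m(x_k)$. Then $e_k\ge0$ and $e_k\to0$. Subtracting (11) from (10) gives

$$e_{k+1}-e_k\ge\alpha_k\Big(\frac{\rho\eta}{\bar\pi}-e_k+o(1)\Big)>0$$

for all large $k$. A non-negative, eventually strictly increasing sequence cannot tend to zero. The required subsequence therefore exists, and $x^*$ is critical by proposition 3.1. □

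The finiteness assumption can now be removed.

**Theorem 5.3** *Let items 1 and 2 of theorem 5.2 hold. Then every feasible cluster point is stationary. Moreover every cluster point is anchored, and hence critical, in each of the following cases.*

*(a) Assumption 4.1 holds, and $\Gamma(x)$ has at least one isolated point for each infeasible $x$.*

*(b) The problem (1) is arbitrary, the algorithm is applied with $w_cg$ in place of $g$, assumption 4.1 holds for $w_cg$, and $c$ lies outside a null set depending only on $g$ and $T$. Here $\phi$ is formed from $w_cg$.*

*(c) $T$ is an interval, each $g(x,\cdot)$ is real analytic on a neighbourhood of $T$, assumption 4.1 holds, and all the base sets contain one fixed point of $T$.*

*(d) The constraint is $M(x)\preceq0$, with $M$ symmetric and $C^1$, written as in proposition 3.3, and $A_k$ is any orthonormal eigenbasis of $M(x_k)$.*

**Proof.** Feasible cluster points are anchored by proposition 3.3. They are thus critical, and so stationary. Let $x^*$ be an infeasible cluster point.

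(a) Let $\tau$ be isolated in $\Gamma(x^*)$. Choose $R>0$ so that $\tau$ is the only maximizer of $g(x^*,\cdot)$ on $B=\{t\in T:\|t-\tau\|\le2R\}$. Let $\tau_k$ maximize $g(x_k,\cdot)$ on $B$. Along any subsequence with $x_k\to x^*$, compactness gives $\tau_k\to\tau$. For large $k$ in this subsequence $\tau_k$ is an $R$-peak, and hence an $r_k$-peak. Therefore $\operatorname{dist}(\tau,A_k)\to0$, and case 2 of proposition 3.3 applies.

(b) This follows from (a) and proposition 2.2.

(c) By analyticity, $\Gamma(x^*)$ is either finite or the whole of $T$. If it is finite, the argument for (a) applies. Otherwise the fixed point serves as $\tau$.

(d) This is case 3 of proposition 3.3. □

In (b) the weight may be arbitrarily close to 1. In (d) the subproblem is an ordinary quadratic programme with one linearized constraint for each eigenvalue. Nevertheless, a feasible cluster point satisfies the full first order conditions of semidefinite programming, with multiplier matrix $\sum\lambda_i\tau_i\tau_i^T$.

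It remains to specify step 4. The $L_\infty$QP has multipliers $\lambda_t\ge0$, $t\in A_k$, which satisfy

$$\nabla f(x_k)+H_ks_k+\sum_t\lambda_t\nabla_xg(x_k,t)=0,\qquad\lambda_t\big(\ell_k(t;s_k)-\zeta_k\big)=0, \tag{12}$$

where $\zeta_k=\vartheta_k(s_k)$. If $\zeta_k>0$, then $\|\lambda\|_1=\mu+\nu\zeta_k$. A conventional rule is to hold $\nu$ fixed, and to double $\mu$ whenever $\|\lambda\|_1>\mu/2$.

**Proposition 5.4** *Let this rule be used, let (4) hold, and suppose the iterates are bounded and all their cluster points are regular. Then $\mu$ is eventually constant, and every anchored cluster point is stationary. In cases (a) to (d), therefore, every cluster point is a stationary point of (1).*

**Proof.** The set of cluster points is compact. By (2) there are $\delta>0$ and bounded vectors $u_k$ such that $\ell_k(t;u_k)\le-\delta$ for all $t\in T$ and all large $k$. As $\vartheta_k(u_k)=0$, the inequality $\psi_k(s_k)\le\psi_k(u_k)$ bounds $s_k$ independently of $\mu$. By (12),

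$$(u_k-s_k)^T\big(\nabla f(x_k)+H_ks_k\big)=\sum_t\lambda_t\big(\zeta_k-\ell_k(t;u_k)\big)\ge\delta\|\lambda\|_1.$$

The multipliers are thus bounded, and $\mu$ is doubled only finitely often. Thereafter $\|\lambda\|_1\le\mu/2$, so $\zeta_k=0$, and (12) gives

$$\Delta_k=P(\theta(x_k))+\tfrac12s_k^TH_ks_k-\sum_t\lambda_tg(x_k,t)\ge\tfrac12\mu\,\theta(x_k).$$

By theorem 5.2, each anchored cluster point is therefore feasible as well as critical. □

## 6 Conclusion.

With a two-sided search, the $L_\infty$QP has to follow only one floor under the constraint violation, rather than every global maximizer. At a feasible point the zero function is such a floor. At an infeasible point one isolated maximizer provides it, and a generic rescaling ensures that one exists. For a symmetric matrix inequality the mean of the coalescing eigenvalues provides it.

The results concern global convergence only, and no rate is claimed. In the matrix case the base sets have $p$ members. For a general $C^1$ constraint they are finite, but no uniform bound on their size is asserted.

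## Appendix A.

In these examples $\nu=0$, $c_k=0$, $\epsilon_k=0$, and $\mu$ is constant. *Backtracking* means taking the first of $1,\beta,\beta^2,\dots$ which satisfies (7), as in [15].

**Example A-1.** *With backtracking, theorem 5.3(b) fails for every $\beta\in(0,1)$, for an open set of weights, even when all local maximizers are used.*

Let $x=(y,z)$, $T=[0,1]$, and

$$f=\tfrac12\big((1+y)^2+z^2\big),\qquad g=-z-ty,\qquad H_k=I.$$

Every point is regular, and the origin is feasible but not stationary. Let $w$ be a weight for which $tw(t)$ is strictly increasing and $w(1)\ge\frac12$. This includes $w_c$ for all small $c$. Choose a positive integer $j$ such that $\kappa=1-\beta/(1-\beta^j)>0$. For $k\ge1$ put

$$\alpha_k=\beta^{jk},\qquad 1+y_k=\prod_{i\ge k}(1-\alpha_i)^{-1},\qquad x_k=(y_k,0),$$

and let $\mu>2(1+y_1)/\kappa$.

The only local maximizer of $wg$ at $x_k$ is $t=0$. Hence $s_k=(-1-y_k,0)$ and $\Delta_k=\frac12(1+y_k)^2$. The step $\alpha_k$ leads to $x_{k+1}$, and satisfies (7) because $D_k(\alpha_k)=\alpha_k(2-\alpha_k)\Delta_k$.

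If $\alpha_k/\beta\le\alpha\le1$, then

$$\frac{y_k}{1+y_k}\le\sum_{i\ge k}\alpha_i\le(1-\kappa)\alpha.$$

The first coordinate of $x_k+\alpha s_k$ is therefore at most $-\kappa\alpha(1+y_k)$, and

$$D_k(\alpha)\le\alpha(1+y_k)^2-\tfrac12\mu\kappa\alpha(1+y_k)<0.$$

Backtracking thus generates $\{x_k\}$, which converges to the origin. □

**Example A-2.** *Without the weight, theorem 5.3(b) fails for the two-sided search, even when all local maximizers are used.*

This is adapted from [1]. Let $x=(y,z)$, $T=[-1,1]$, $f=0$, $g=3ty+z$, $H_k=I$, $\mu\ge3$ and $\rho\le\frac25$. Suppose $0<|y|\le1$ and $\theta=3|y|+z\in[11,15]$. The only local maximizer is $t=\operatorname{sgn}y$, and

$$s=-\frac{\theta}{10}(3\operatorname{sgn}y,\,1),\qquad\Delta=\mu\theta-\frac{\theta^2}{20}.$$

The step $\alpha=5|y|/\theta$ leads to $(-y/2,\ z-|y|/2)$. It is acceptable, since

$$\frac{D(\alpha)}{\alpha\Delta}=\frac{2/5}{1-\theta/(20\mu)}\in\Big[\frac25,\frac8{15}\Big].$$

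From $(1,12)$ these steps converge to $(0,11)$, where $(0,-1)$ is a descent direction. □

**Example A-3.** *With backtracking and any $\beta<\frac12$, theorem 5.3(d) fails for some matrices $H_k$ satisfying (4).*

Let $x=(y,z)\in\mathbb R^2\times\mathbb R$, $f=0$, $\mu=1$, and

$$M(x)=\begin{pmatrix}z+y_1&y_2\\y_2&z-y_1\end{pmatrix},$$

which has eigenvalues $z\pm\|y\|$. Choose $\beta'\in(\beta,\frac12)$. By taking $a$ small and $b/a$ close to 1, choose $0<a<b<1$ such that

$$L=\frac{2\beta'(a+b)}{1-b^2}<2a.$$

Suppose $z\ge2$ and $0<r=\|y\|<\beta a/2$. Let $d=y/r$, and let $u$ be a unit vector with $d^Tu=-a$. Write $Lr=h\beta^j$, where $h\in(\beta,1]$ and $j\ge0$ is an integer. Put

$$s=h(u,-b),\qquad v=(d,-1),\qquad H=I-\frac{ss^T}{s^Ts}+\frac{vv^T}{s^Tv}.$$

As $s^Tv=h(b-a)>0$, the matrix $H$ is positive definite. By compactness it satisfies (4), with constants independent of $x$.

At $s$ the linearized eigenvalues are $z-hb\pm(r-ha)$. The larger is positive and has gradient $-v$. Since $Hs=v$, the vector $s$ solves the $L_\infty$QP, and

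$$\Delta=2r+\tfrac12h(b-a)\le hb,\qquad D(\alpha)=r+\alpha hb-\|y+\alpha hu\|.$$

Squaring shows that $D(\alpha)<0$ when $\alpha h>Lr/\beta'$, so every trial step before $\beta^j$ is rejected. For $\alpha=\beta^j$,

$$\|y+\alpha hu\|=\kappa r,\qquad\kappa=(1-2aL+L^2)^{1/2}\in(0,1).$$

Thus $D(\alpha)\ge\alpha hb\ge\alpha\Delta$, and this step is accepted. Each iteration multiplies $r$ by $\kappa$ and reduces $z$ by $bLr$. From $z=3$ and a sufficiently small $r$, the iterates converge to a point with $y=0$ and $z\ge2$, which is not critical. □
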